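# Exact Lexicographic Optimization and Sharp Convergence Rates in Multi-Class M/GI/1 Queues with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the policy of Bhattacharya, Georgiadis, Tsoucas and Viniotis, which orders the classes of a stable non-preemptive $M/GI/1$ queue by the ratio of observed mean response time to a given objective. We prove that it attains the lexicographically minimal vector of ratios even in the presence of Bernoulli feedback. Finite second moments of the service times suffice, and they are necessary. For $1\le p<2$, the error after $n$ busy periods is almost surely $o(n^{1/p-1})$ if and only if the service times have finite moments of order $2p$. With fourth moments the error has exact iterated-logarithm order, and no admissible policy has a smaller order. These statements persist when priorities are updated within busy periods. Finally, with fourth moments, external arrivals to every class and updates at the ends of busy periods, we find the limit law of the error. It is Gaussian for almost all objectives and is given by a reflected Brownian motion for the others.

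**Keywords:** Stochastic Scheduling, Adaptive Control, Lexicographic Optimization, Extended Polymatroids, Reflected Brownian Motion.

## 1 Introduction

We consider a single server shared by the classes $\mathcal N=\{1,\dots,N\}$. Customers arrive in Poisson streams, and after a service a customer may return as a member of some class. This is Klimov's model [18]. Class $i$ has an objective $g_i>0$ for its mean response time per visit. The aim is to minimize lexicographically the vector of ratios of mean response times to objectives, sorted from largest to smallest. We denote the optimal vector of ratios by $\theta^*$.

Let $T_0=0$ and let $T_n$ be the end of the $n$th busy period. Let $A_i(t)$ be one plus the number of class $i$ services completed by time $t$, and let $\eta_i(t)$ be the number of class $i$ customers present. The index of class $i$ is

$$\theta_i(t):=\frac1{g_iA_i(t)}\int_0^t\eta_i(s)\,ds,\qquad \theta_{ni}:=\theta_i(T_n).\tag{1}$$

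During busy period $n+1$, policy $\pi$ uses the static priority order $\pi(\theta_n)$ that lists the classes by decreasing $\theta_{ni}$, with a fixed rule for ties. It needs no statistical parameter of the system. The main theorem of Bhattacharya, Georgiadis, Tsoucas and Viniotis [1, Theorem 3.1] states that $\theta_n\to\theta^*$ a.s. if there is no feedback and the service times have finite fourth moments.

We strengthen that theorem in three ways.

1. *Feedback.* The same policy is exactly optimal with Bernoulli feedback, assuming only second moments. The indices may also be refreshed within busy periods (Section 3).
2. *Sharp rates.* For $1\le p<2$, the error is a.s. $o(n^{1/p-1})$ if and only if moments of order $2p$ are finite. With fourth moments its exact a.s. order is $\sqrt{\log\log n/n}$. The lower bounds hold for every non-idling, non-preemptive, non-anticipative policy (Sections 3 and 4).
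3. *Limit law.* With fourth moments and external arrivals to every class, $\sqrt n(\theta_n-\theta^*)$ converges in distribution under $\pi$, for every choice of objectives (Section 5). This applies in particular under the hypotheses of [1].

The proof in [1] uses a quadratic Liapunov function. That function is available because, without feedback, all conservation laws involve the same weights. With feedback the weights depend on the set of classes. We use instead a sequence of piecewise linear functions, one for each level of $\theta^*$. They yield a deterministic bound on the error that is linear in the accumulated noise (Lemma 3.1). Both the rates and the limit law are derived from this bound.

We now discuss previous work. The closest is the sequel of Bhattacharya, Georgiadis and Tsoucas [2], which we describe from its published abstract. It solves separable problems adaptively in the model with feedback. Its policies for lexicographic optimization are approximate with feedback and exact without it. It also treats stochastic approximation without finite conditional second moments, and general update times were announced for it in [1]. We therefore do not claim as new the mere relaxation of moments or update times in the model without feedback. To our knowledge, the exact optimality of $\pi$ with feedback, the sharp rates and the limit law are new.

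Li and Neely [19] give adaptive policies for convex delay costs, with fourth moments and no feedback. Harb, Quanrud and Chekuri [17] analyze related greedy iterations for the lexicographically optimal base of an ordinary polymatroid. Davis, Drusvyatskiy and Jiang [9] prove asymptotic normality for nonsmooth stochastic approximation near an active manifold. Here the limit need not be normal, and its covariance is determined by an auxiliary Markov chain.

Several ideas are borrowed. The conservation laws are due to Tsoucas [21]; see also [3], [4]. Their derivation from a quadratic function follows [5]. Tracking the largest index by means of weights that depend on the leading set is the local pooling argument of Dimakis and Walrand [11]. Du and de Veciana [12] use a related condition to prove stability for prescribed feasible targets. Lemma 3.1 is quantitative and treats all levels of an unknown optimum. It is in the spirit of the perceptron boundedness theorem [6] and of the invariant sets of Dupuis and Ishii [13]. Section 5 follows the state space collapse scheme of Bramson [7] and Williams [22].

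A few conventions are used throughout. The norm $\|\cdot\|$ is the maximum norm, and vectors are multiplied coordinatewise. We write $a(S)=\sum_{i\in S}a_i$. The relation $x\prec x'$ means that the non-increasing rearrangement of $x$ is lexicographically strictly smaller than that of $x'$. The letter $c$ denotes finite constants that may change from line to line.

## 2 Problem formulation

In this section we specify the model, state its conservation laws and characterize $\theta^*$.

Class $i$ has external arrival rate $\lambda_i\ge0$ and service distribution $B_i$ with mean $\beta_i\in(0,\infty)$. After service, a class $i$ customer joins class $j$ with probability $p_{ij}$ and leaves with the remaining probability. Arrivals, service times and routing are independent. We assume throughout that:

- the matrix $(p_{ij})$ has spectral radius less than one;
- the total rates $\alpha_j=\lambda_j+\sum_i\alpha_ip_{ij}$ are positive;
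- $\rho:=\sum_i\alpha_i\beta_i<1$, and the system starts empty.

The class $\Pi$ consists of the non-idling, non-preemptive policies whose decisions depend only on the observed past and on independent randomization. For $1\le p\le2$ we consider the condition

**(M$_p$)** $\int s^{2p}\,dB_i(s)<\infty$ for every $i\in\mathcal N$.

Attach to each external customer its itinerary, that is, the classes it will visit and the service times it will need. Then $T_n$ and $A_{ni}:=A_i(T_n)$ do not depend on the policy. Let $\mathcal F_n$ be generated by the arrivals and itineraries up to $T_n$ and by the randomization. Let $\bar n_i$ be the mean number of class $i$ services in a busy period, and set

$$J_{ni}:=\frac1{\bar n_ig_i}\int_{T_{n-1}}^{T_n}\eta_i(t)\,dt,\qquad \hat A_{ni}:=\frac{A_{ni}}{\bar n_i},\qquad K_n:=\hat A_n-\hat A_{n-1}.$$

The $K_n$ are i.i.d. with $EK_{ni}=1$. Hence $\hat A_{ni}/n\to1$ a.s. Also,

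$$\hat A_n\theta_n=\sum_{k=1}^nJ_k.\tag{2}$$

Let $\chi_n$ be the number of services in the $n$th busy period and $\tau_n$ its length. For a suitable $c$, the i.i.d. variables $Z_n:=1+c\chi_n(1+\tau_n)$ satisfy, under every policy,

$$\|J_n\|\le Z_n,\qquad\|K_n\|\le Z_n,\qquad\text{and }EZ_1^p<\infty\text{ under (M}_p).\tag{3}$$

To see the last assertion, note that under (M$_p$) the total work and the number of visits of a customer have finite $2p$th moments. The number of external customers in a busy period is a first passage time of a random walk with positive drift, whose steps have finite $2p$th moments. Such a time has a finite $2p$th moment, and so do the stopped sums $\chi_n$ and $\tau_n$ [16, Sections 3.3 and 1.5]. The Cauchy–Schwarz inequality gives (3). By (2), $\limsup\|\theta_n\|\le EZ_1$ a.s. under (M$_1$).

The next lemma is known. The Appendix proves it in the form we need.

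**Lemma 2.1.** *Assume (M$_1$). For each nonempty $S\subseteq\mathcal N$ there are a probability vector $a^S$ with support $S$ and a number $f(S)$ such that, under every policy in $\Pi$,*

$$\langle a^S,E[J_n\mid\mathcal F_{n-1}]\rangle\ge f(S).$$

*Equality holds if and only if, with conditional probability one, no service outside $S$ starts in busy period $n$ while a customer of $S$ is waiting.*

Thus $E[J_n\mid\mathcal F_{n-1}]$ lies in the polytope

$$\mathcal A:=\{x\in\mathbb R_+^N:\ \langle a^S,x\rangle\ge f(S)\text{ for all }S\neq\emptyset,\ \ \langle a^{\mathcal N},x\rangle=f(\mathcal N)\}.$$

We call $S$ *tight at $x$* if $\langle a^S,x\rangle=f(S)$. Set $\kappa:=\min\{a^S_i:i\in S\subseteq\mathcal N\}>0$.

Let $v^\sigma$ be the mean of $J_1$ under the static order $\sigma$. Every initial segment of $\sigma$ is tight at $v^\sigma$. If all $\lambda_i>0$, no other set is tight at $v^\sigma$. Indeed, suppose that $j\notin S$ precedes $i\in S$. With positive probability, customers of both classes arrive during the first service, and then a class $j$ service starts while class $i$ waits.

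An *upper level set* of $x$ is a nonempty set of the form $\{i:x_i\ge\nu\}$. The following lemma is the analogue of Fujishige's characterization for polymatroids [15]; compare [3].

**Lemma 2.2.** *Assume (M$_1$). There is a point $\theta^*$ in the convex hull of the $v^\sigma$ at which all its own upper level sets are tight. If $x\ne\theta^*$ and $\langle a^S,x\rangle\ge f(S)$ for all $S$, then $\theta^*\prec x$. If all $\lambda_i>0$, the sets tight at $\theta^*$ are totally ordered by inclusion.*

*Proof.* Map each $x$ in the convex hull to the set of points of the hull at which all upper level sets of $x$ are tight. This set is convex and contains $v^{\pi(x)}$. The map has a closed graph, because an upper level set of $x$ is also one of every nearby point. Kakutani's theorem gives a fixed point $\theta^*$.

Suppose that $x$ satisfies the inequalities and that $\theta^*\prec x$ fails. Let $S'\subset S$ be consecutive upper level sets of $\theta^*$, beginning with $S'=\emptyset$. Let $\nu$ be the value of $\theta^*$ on $S\setminus S'$, and assume that $x=\theta^*$ on $S'$. Then $x_j\le\nu$ for all $j\notin S'$, since otherwise $\theta^*\prec x$. So $x\le\theta^*$ on $S$, and tightness of $S$ forces $x=\theta^*$ on $S$. By induction, $x=\theta^*$.

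Finally, let $v^\sigma$ have positive weight in a representation of $\theta^*$. Every set tight at $\theta^*$ is tight at $v^\sigma$. If all $\lambda_i>0$, it is therefore an initial segment of $\sigma$. □

Theorem 4.1(a) will show that no policy does better than $\theta^*$. Our problem is thus the following.

**Problem (P):** Find a policy in $\Pi$ under which $\theta_n\to\theta^*$ a.s.

Fix a maximal chain $\emptyset=U_0\subset U_1\subset\dots\subset U_m=\mathcal N$ that contains the upper level sets of $\theta^*$ and whose nonempty members are tight at $\theta^*$. The sets $D_l:=U_l\setminus U_{l-1}$ are called *blocks*. The vector $\theta^*$ has a constant value $\nu_l$ on $D_l$, and $\nu_1\ge\dots\ge\nu_m$.

## 3 Optimality of policy π

In this section we prove that $\pi$ solves Problem (P) and bound its rate of convergence. Put

$$b_n:=n^{1/p}\quad(1\le p<2),\qquad b_n:=\sqrt{n\log\log(n+16)}\quad(p=2).$$

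We measure how far a policy departs from $\pi$ as follows. Consider the pairs $(i,j)$ such that, in busy period $n+1$, a class $j$ service starts while a class $i$ customer waits. Let $\Delta_n$ be the largest value of $n(\theta_{ni}-\theta_{nj})^+$ over these pairs, or zero if there are none. Under $\pi$ we have $\Delta_n=0$.

**Theorem 3.1.** *Let $1\le p\le2$ and assume (M$_p$). There is a constant $c$ such that, under every policy in $\Pi$,*

$$\limsup_{n\to\infty}\frac{n\|\theta_n-\theta^*\|}{b_n}\le c\Big(\limsup_{n\to\infty}\frac{\Delta_n}{b_n}+1_{\{p=2\}}\Big)\quad a.s.\tag{4}$$

*In particular, $\pi$ solves Problem (P) under (M$_1$). Its error is a.s. $o(n^{1/p-1})$ if $p<2$, and $O(\sqrt{\log\log n/n})$ if $p=2$.*

The proof rests on two lemmas, of which the first is deterministic. A nonempty proper subset $S$ of $\mathcal N$ is *$G$-separated at $y$* if $y_i-y_j>G$ for all $i\in S$ and $j\notin S$.

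**Lemma 3.1.** *There are constants $c_0<\infty$ and $\epsilon_0\in[0,1]$, depending only on the $a^S$ and $f(S)$, with the property below. If $U_1,\dots,U_m$ are the only sets tight at $\theta^*$, then $\epsilon_0>0$.*

*Let $G_0\ge\dots\ge G_n\ge1$ with $G_k-G_{k+1}\le\epsilon_0$. Let $y_0,\dots,y_n\in\mathbb R^N$ with $\|y_0\|\le G_0$. Suppose that, for each $k<n$, the increment $y_{k+1}-y_k$ lies in $\mathcal A$, and every set that is $G_k$-separated at $y_k$ is tight at this increment. Then*

*(a) $\|y_n-y_k-(n-k)\theta^*\|\le c_0G_k$ for $0\le k\le n$;*

*(b) $y_{nj}-y_{ni}\le c_0G_n$ for $1\le l\le m$, $i\in D_l$ and $j\notin U_{l-1}$.*

*Proof.* We show by induction on $l$ that there are numbers $d_1,\dots,d_l$ and a constant $H_l$, the latter depending only on the $a^S$ and $f(S)$, such that for $r\le l$ and $0\le k\le n$,

$$\begin{aligned}y_{kj}&\le k\nu_r+d_r+H_lG_k,&&j\notin U_{r-1},\\ y_{ki}&\ge k\nu_r+d_r-H_lG_k,&&i\in D_r.\end{aligned}\tag{5}$$

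The case $l=m$ gives the lemma with $c_0=2H_m$. Set $H_0=0$ and assume (5) for $l-1$.

*Step 1: a piecewise linear function.* Let $R=\mathcal N\setminus U_{l-1}$. Define $x_k$ by

$$x_{ki}:=y_{ki}-k\nu_r-d_r\quad(i\in D_r,\ r<l),\qquad x_{kj}:=y_{kj}-k\nu_l\quad(j\in R).$$

For nonempty $Q\subseteq R$, write $S=U_{l-1}\cup Q$ and set

$$\ell_Q(k):=\frac{\langle a^S,x_k\rangle}{a^S(Q)},\qquad \bar x_Q(k):=\sum_{j\in Q}\frac{a^S_j}{a^S(Q)}\,x_{kj}.$$

The second quantity is an average whose weights are at least $\kappa$. Let $h:=1+(H_{l-1}+\max_{x\in\mathcal A}\|x\|)/\kappa$. By the induction hypothesis,

$$|\ell_Q(k)-\bar x_Q(k)|\le hG_k,\qquad|\ell_Q(k+1)-\ell_Q(k)|\le h.\tag{6}$$

Let $s(S):=\langle a^S,\theta^*\rangle-f(S)\ge0$. Since $\theta^*_j\le\nu_l$ on $R$,

$$\ell_Q(k+1)-\ell_Q(k)\le-s(S)\quad\text{if }S\text{ is tight at }y_{k+1}-y_k.\tag{7}$$

Since $U_l$ is tight at $\theta^*$ and the increments lie in $\mathcal A$, the sequence $\ell_{D_l}(k)$ is non-decreasing.

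Define $w_1=0$, $w_{r+1}=(w_r+4h)/\kappa+4h$, $w=w_{N+1}$, and

$$\Phi(k):=\max_{\emptyset\ne Q\subseteq R}\{\ell_Q(k)+w_{|Q|}G_k\}.$$

Taking singletons in the maximum gives

$$x_{kj}\le\Phi(k)+hG_k,\qquad j\in R.\tag{8}$$

*Step 2: $\Phi$ is non-increasing.* Fix $k<n$ and write $G=G_k$. Let $Q$ maximize $\ell_Q(k+1)+w_{|Q|}G$, and put $r=|Q|$ and $S=U_{l-1}\cup Q$. By (6), $\ell_Q(k)+w_rG\ge\Phi(k)-2h$. Hence $\bar x_Q(k)\ge\Phi(k)-(w_r+3h)G$. Together with (8) and the lower bound on the weights, this gives

$$x_{ki}\ge\Phi(k)+hG-\frac{(w_r+4h)G}{\kappa}=\Phi(k)+(5h-w_{r+1})G,\qquad i\in Q.\tag{9}$$

Now let $j\in R\setminus Q$. The definition of $\Phi$ and (6) give

$$\bar x_{Q\cup\{j\}}(k)\le\Phi(k)+(h-w_{r+1})G.$$

Some coordinate in $Q\cup\{j\}$ obeys the same bound, and by (9) it must be $j$. Therefore $y_{kj}\le y_{ki}-4hG$ for all $i\in Q$. The induction hypothesis gives $y_{ki}\le y_{ki'}+2hG$ for $i\in Q$ and $i'\in U_{l-1}$.

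It follows that $S$ is $G$-separated at $y_k$, or else $S=\mathcal N$. In both cases $S$ is tight at $y_{k+1}-y_k$. By (7) and $G_{k+1}\le G$,

$$\Phi(k+1)\le\ell_Q(k+1)+w_rG\le\Phi(k)-s(S).\tag{10}$$

*Step 3: $\Phi$ stays close to $\ell_{D_l}$.* The difference $\Theta(k):=\Phi(k)-\ell_{D_l}(k)$ is non-negative and non-increasing. We claim that

$$\Theta(k)\le H'G_k,\qquad\text{where }H':=2(w+h+1).$$

This holds at $k=0$ by (6) and $\|y_0\|\le G_0$. If some set outside the chain is tight at $\theta^*$, take $\epsilon_0=0$. Then $G_k$ is constant and the claim follows.

Otherwise $s(S)\ge s_0$ for some $s_0>0$ and all $S$ outside the chain. Take $\epsilon_0\in(0,1]$ with $H'\epsilon_0\le s_0$ at each of the $m$ stages; note that $H'$ does not depend on $\epsilon_0$. Assume the claim at $k$, and let $Q$ be as in Step 2.

- If $Q\supseteq D_l$, then (6) and (9) give $\Theta(k)\le wG_k$. Hence $\Theta(k+1)\le2wG_{k+1}$.
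- If $Q\not\supseteq D_l$, then $S$ is outside the chain. By (10), $\Theta(k+1)\le H'G_k-s_0\le H'G_{k+1}$.

This proves the claim.

*Step 4: conclusion.* Put $d_l:=\Phi(n)$. By monotonicity, $\ell_{D_l}(k)\le d_l\le\Phi(k)$ for all $k$. Step 3, (6) and (8) now give

$$x_{kj}\le d_l+(H'+h)G_k\quad(j\in R),\qquad\bar x_{D_l}(k)\ge d_l-(H'+h)G_k.$$

These imply (5) with $H_l:=2(H'+h)/\kappa\ge H_{l-1}$. □

The second lemma collects standard martingale estimates. It is proved in the Appendix.

**Lemma 3.2.** *Assume (M$_p$). Let $X_n$ be real and $\mathcal F_n$-measurable with $|X_n|\le cZ_n$, and let $S_n=\sum_{k\le n}(X_k-E[X_k\mid\mathcal F_{k-1}])$.*

*(a) If $p<2$, then $S_n=o(b_n)$ a.s.*

*(b) If $p=2$, then $\limsup|S_n|/b_n$ is a.s. bounded by a constant depending only on $c$ and $EZ_1^2$. It is a.s. positive if the conditional variances of the $X_n$ are bounded below by a positive constant.*

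*Proof of Theorem 3.1.* Fix a rational $\delta>0$. For each $k$, define an auxiliary schedule for busy period $k+1$, using the same arrivals and itineraries. It copies the given policy until that policy is about to start a class $j$ while a class $i$ with $k(\theta_{ki}-\theta_{kj})>\delta b_k$ is waiting. From then on it uses the order $\pi(\theta_k)$.

Let $\tilde J_{k+1}$ be the value of $J_{k+1}$ under this schedule, and let $u_{k+1}:=E[\tilde J_{k+1}\mid\mathcal F_k]$. The schedule is non-anticipative. By Lemma 2.1, $u_{k+1}\in\mathcal A$, and every set that is $\delta b_k$-separated at $k\theta_k$ is tight at $u_{k+1}$.

Let $y_k:=u_1+\dots+u_k$ and $e_k:=k\theta_k-y_k$. By (2),

$$e_k=\sum_{l\le k}(J_l-\tilde J_l)+\sum_{l\le k}(\tilde J_l-u_l)+\theta_k(k-\hat A_k).$$

On the event $\{\limsup\Delta_k/b_k<\delta\}$, the first sum is eventually constant. Lemma 3.2 applies to the second sum and to $k-\hat A_k$. Since $\limsup\|\theta_k\|\le EZ_1$, we obtain $\limsup\|e_k\|/b_k\le c1_{\{p=2\}}$ a.s. on this event.

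For fixed $n$, apply Lemma 3.1 with the constant sequence

$$G:=1+\delta b_n+2\max_{k\le n}\|e_k\|.$$

Its hypotheses hold, because a set that is $G$-separated at $y_k$ is $\delta b_k$-separated at $k\theta_k$. Part (a) with $k=0$ gives

$$n\|\theta_n-\theta^*\|\le c_0G+\|e_n\|.$$

Divide by $b_n$, let $n\to\infty$, and take the infimum over the admissible $\delta$. □

**Corollary 3.1.** *Assume (M$_p$). Consider a policy that stores a past value of each index (1) and always serves a waiting class with the largest stored value. Suppose that the values used in busy period $n+1$ date from time $T_{n-k_n}$ or later, where $k_n=o(b_n)$ a.s. Then the conclusions of Theorem 3.1 for $\pi$ hold for this policy. This includes updating at every service completion.*

*Proof.* For $t\in[T_k,T_{k+1}]$ we have $|\theta_i(t)-\theta_{ki}|\le(1+\theta_{ki})Z_{k+1}/\hat A_{ki}$. Hence $\Delta_n=O\big(\sum_{k=n-k_n}^{n}Z_{k+1}\big)$ a.s. By Lemma 3.2 this is $o(b_n)$ for $p<2$ and $O(b_n)$ for $p=2$. Apply (4). □

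**Remark 3.1.** It is suggested in [1] that classes with nearly equal indices could be served by another discipline, to reduce variance at little cost. The case $p=1$ of (4) confirms that the cost is small. If priorities are respected whenever two indices differ by more than $\delta$, the limiting error is at most $c\delta$.

## 4 Converse results

In this section we show that the limit, the moment conditions for $p<2$ and the rate for $p=2$ cannot be improved by any policy.

**Theorem 4.1.** *Under every policy in $\Pi$ the following hold a.s.*

*(a) Under (M$_1$), every limit point of $\theta_n$ lies in $\mathcal A$. The coordinatewise upper limit $\bar\theta$ satisfies $\bar\theta=\theta^*$ or $\theta^*\prec\bar\theta$.*

*(b) If $1\le p<2$ and (M$_p$) fails, then $\limsup n^{1-1/p}\|\theta_n-x\|=\infty$ for every $x\in\mathbb R^N$.*

*(c) Under (M$_2$), $\limsup\sqrt{n/\log\log n}\,\|\theta_n-\theta^*\|>0$.*

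Part (c) uses a component of the noise that no policy can influence. Put $\zeta_n:=J_n-\theta^*K_n$. By (2), $\zeta_n$ is the $n$th increment of $\hat A_n(\theta_n-\theta^*)$.

**Lemma 4.1.** *Assume (M$_1$). For each $i$ with $\lambda_i>0$ there is a nonzero measure $\mu_i$ on $\mathbb R^N$ that is a mixture of uniform distributions on nondegenerate segments parallel to the $i$th axis. Under every policy, the conditional law of $\zeta_n$ given $\mathcal F_{n-1}$ dominates $\mu:=\sum_i\mu_i$.*

*Proof.* Consider the event that the busy period has exactly two external customers, and that the second is of class $i$ and arrives during the last service of the first. These events have positive probability and are disjoint for different $i$. On them the server never has a choice. Given the event and the two itineraries, the second arrival instant is uniform over that last service. It affects only the coordinate $\zeta_{ni}$, which is a nonconstant affine function of it. Let $\mu_i$ be the law of $\zeta_n$ restricted to the event. □

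*Proof of Theorem 4.1.* (a) By (2) and Lemma 3.2, $\theta_n=n^{-1}\sum_{k\le n}E[J_k\mid\mathcal F_{k-1}]+o(1)$. So all limit points lie in $\mathcal A$. The vector $\bar\theta$ dominates each of them, and Lemma 2.2 applies.

(b) We may assume that either $p=1$ or (M$_1$) holds, since the conclusion for $p=1$ implies the others. In both cases $E\|K_1\|^p<\infty$, so $K_n=o(n^{1/p})$ a.s.

Let $B_j$ have infinite $2p$th moment, and put $\lambda=\sum_i\lambda_i$. Class $j$ is served in a busy period with a positive probability that does not depend on the policy. Its first service there lasts longer than $s$ with probability $1-B_j(s)$. Independently, for large $s$, at least $\lambda s/4$ customers arrive within time $s/2$ of its start with probability at least $1/2$. All of them wait for at least $s/2$. Thus, for some $\epsilon>0$ and all large $s$,

$$P\{\|J_n\|\ge\epsilon s^2\mid\mathcal F_{n-1}\}\ge\epsilon(1-B_j(s)).$$

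For $s=Cn^{1/(2p)}$, with any $C>0$, the right side has a divergent sum. The conditional Borel–Cantelli lemma gives $\limsup\|J_n\|/n^{1/p}=\infty$. The increments of $\hat A_n(\theta_n-x)$ are $J_n-xK_n$, and $\hat A_{ni}\sim n$. The assertion follows.

(c) By Lemma 2.1, the variables $\langle a^{\mathcal N},\zeta_n\rangle$ are martingale differences. By Lemma 4.1, their conditional variances are at least $\int\langle a^{\mathcal N},x\rangle^2\mu(dx)>0$. Apply Lemma 3.2(b). □

## 5 Second order asymptotic behavior

Throughout this section we assume that (M$_2$) holds, that all $\lambda_i>0$, and that policy $\pi$ is used. By Lemma 2.2, $U_1,\dots,U_m$ are then the only sets tight at $\theta^*$. Hence $\epsilon_0>0$ in Lemma 3.1.

### The limit

The error has two scales. Differences within a block live on the scale $1/n$, and the common value of a block fluctuates on the scale $1/\sqrt n$.

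For $x\in\mathbb R^N$, obtain $x^\circ$ by subtracting from each coordinate the arithmetic mean of $x$ over its block. Let $\mathcal H:=\{x^\circ:x\in\mathbb R^N\}$. For $z\in\mathcal H$, let $\sigma(z)$ be the order that lists $D_1,\dots,D_m$ in turn, each by decreasing $z_i$, with a fixed rule for ties. Let $\zeta^\sigma$ have the law of $\zeta_1$ under the static order $\sigma$. Consider the Markov chain on $\mathcal H$ with transitions

$$z\longmapsto z+(\zeta^{\sigma(z)})^\circ.\tag{11}$$

We shall show that it has a unique invariant probability $\gamma$. Let $W$ be a driftless Brownian motion in $\mathbb R^N$, started at zero, with covariance

$$\Sigma:=\int\operatorname{Cov}(\zeta^{\sigma(z)})\,\gamma(dz).$$

Put $\Lambda_{lr}:=a^{U_l}(D_r)$. The $m\times m$ matrix $\Lambda$ is lower triangular, with positive entries on and below the diagonal. Let $\mathcal I:=\{l<m:\nu_l=\nu_{l+1}\}$. Consider continuous processes $X,Y$ in $\mathbb R^m$, adapted to a filtration for which $W$ is a Brownian motion, such that

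$$\sum_{r\le l}\Lambda_{lr}X_r(t)=\langle a^{U_l},W(t)\rangle+Y_l(t),\qquad l=1,\dots,m.\tag{12}$$

We require $Y_l\equiv0$ for $l\notin\mathcal I$. For $l\in\mathcal I$ we require that $X_l\ge X_{l+1}$, and that $Y_l$ starts at zero, is non-decreasing, and increases only when $X_l=X_{l+1}$. Thus $X$ is a Brownian motion if $\mathcal I=\emptyset$, and a reflected Brownian motion otherwise.

**Theorem 5.1.** *Under the assumptions of this section:*

*(a) The chain (11) has a unique invariant probability $\gamma$. Almost surely, the empirical distribution of $(k\theta_k)^\circ$, $0\le k<n$, converges weakly to $\gamma$. The matrix $\Sigma$ is positive definite.*

*(b) The conditions above determine the law of $X$. As processes in $t\ge0$, in the Skorokhod topology,*

$$\frac{\lfloor nt\rfloor}{\sqrt n}\,(\theta_{\lfloor nt\rfloor}-\theta^*)\ \Rightarrow\ \sum_{l=1}^mX_l(t)1_{D_l}.$$

*In particular, $\sqrt n(\theta_n-\theta^*)$ has a limit law. This law is Gaussian if and only if $\mathcal I=\emptyset$.*

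**Remark 5.1.** The set $\mathcal I$ is empty for Lebesgue almost every $g$. Indeed, for a fixed chain, the tightness equations determine $\nu_1,\dots,\nu_m$ successively. By (16) below, multiplying the objectives in $D_{l+1}$ by $s$ divides $\nu_{l+1}$ by $s$ and leaves $\nu_l$ unchanged. The other case does occur. If $g$ is proportional to the mean response times of a static order, then $m=N$ and $\mathcal I=\{1,\dots,N-1\}$.

### Preliminary results

Let $\sigma_n:=\pi(\theta_{n-1})$ and

$$\xi_n:=n(\theta_n-\theta^*),\qquad L_n:=\sum_{k\le n}(v^{\sigma_k}-\theta^*),\qquad M_n:=\sum_{k\le n}\zeta_k-L_n,\qquad e_n:=\xi_n-L_n.$$

The process $M_n$ is a martingale. Let $r_k$ be the $k$th increment of $(k-\hat A_k)(\theta_k-\theta^*)$. Then

$$\xi_k-\xi_{k-1}=\zeta_k+r_k,\qquad e_n=M_n+\sum_{k\le n}r_k.$$

Explicitly,

$$r_k=(1-K_k)(\theta_{k-1}-\theta^*)+(k-\hat A_k)(\theta_k-\theta_{k-1}).$$

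Since $\hat A_k(\theta_k-\theta_{k-1})=J_k-\theta_{k-1}K_k$, we have $\|r_k\|=o(1)Z_k$ a.s. Theorem 3.1 and Lemma 3.2 therefore give, a.s.,

$$\sum_{k\le n}r_k=O(\log\log n),\qquad\sum_{k\le n}\|r_k\|=o(n),\qquad L_n=o(n).\tag{13}$$

For $\epsilon>0$, define

$$\Gamma_n(\epsilon):=\max_{0\le k\le n}\{\|e_n-e_k\|-\epsilon(n-k)\}\ \ge0.$$

**Lemma 5.1.** *Let $0<\epsilon\le\epsilon_0/2$. For $k\le n$, $1\le l\le m$, $i\in D_l$ and $j\notin U_{l-1}$,*

$$\|L_n-L_k\|\le c_0\big(1+2\Gamma_n(\epsilon)+2\epsilon(n-k)\big),\tag{14}$$

$$n(\theta_{nj}-\theta_{ni})\le c_0\big(1+2\Gamma_n(\epsilon)\big).\tag{15}$$

*Moreover, the upper density of $\{k:\Gamma_k(\epsilon)>R\}$ tends to zero a.s. as $R\to\infty$.*

*Proof.* Fix $n$ and put

$$y_k:=k\theta_k+e_n-e_k,\qquad G_k:=1+2\Gamma_n(\epsilon)+2\epsilon(n-k).$$

The increments of $y$ are the vectors $v^{\sigma_{k+1}}$, and $G_k\ge1+2\|e_n-e_k\|$. Hence $\|y_0\|\le G_0$, and a set that is $G_k$-separated at $y_k$ is an initial segment of $\sigma_{k+1}$. Lemma 3.1 gives (14) and (15).

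The variable $\Gamma_n(\epsilon)$ is the maximum of $2N$ sequences of the form

$$V_0=0,\qquad V_{n+1}=\big(V_n\pm(e_{n+1,i}-e_{ni})-\epsilon\big)^+.$$

Fix one of them, and let $d_{n+1}=\pm(M_{n+1,i}-M_{ni})$ with the same sign. The function $\phi(v)=\sqrt{v^2+R^2}$ is 1-Lipschitz, and $\phi(v^+)\le\phi(v)$. So

$$\phi(V_{n+1})-\phi(V_n)\le\|r_{n+1}\|+\psi_{n+1},\qquad\psi_{n+1}:=\phi(V_n+d_{n+1}-\epsilon)-\phi(V_n).$$

Here $|\psi_{n+1}|\le cZ_{n+1}$. The inequality $\phi(v')-\phi(v)\le(v'^2-v^2)/(2\phi(v))$ gives

$$E[\psi_{n+1}\mid\mathcal F_n]\le\frac cR-\frac{\epsilon V_n}{\phi(V_n)},$$

with $c$ independent of $R$. Sum over $n$, and use (13) and Lemma 3.2. This yields

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\frac{V_k}{\phi(V_k)}\le\frac c{\epsilon R}.$$

Each term with $V_k>R$ is at least $1/\sqrt2$, which completes the proof. □

**Lemma 5.2.** *Let $\mathsf Q$ be a Markov kernel on $\mathcal H$ that moves $z$ to $z+(\zeta^\sigma)^\circ$, where $\sigma$ is first drawn from a distribution depending measurably on $z$. Then $\mathsf Q$ has at most one invariant probability, and any such probability is absolutely continuous on $\mathcal H$.*

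*Proof.* The case $\mathcal H=\{0\}$ is trivial. Otherwise, let $\mu^\circ$ be the image in $\mathcal H$ of the measure $\mu$ of Lemma 4.1. The convolution $\mu^{*N}$ dominates $\mu_1*\dots*\mu_N$, which is nonzero and absolutely continuous. A convolution of bounded integrable densities is continuous. Hence $(\mu^\circ)^{*2N}$ dominates a positive multiple of Lebesgue measure on a ball of $\mathcal H$. It follows that $(\mu^\circ)^{*2Nk}$ has a component with positive density on an open ball whose radius is proportional to $k$.

Every finite invariant measure $\gamma$ dominates $\gamma*(\mu^\circ)^{*2Nk}$. Taking $k$ large, we see that any two nonzero finite invariant measures have components with positive density on a common ball. So they are not mutually singular, and neither is singular with respect to Lebesgue measure.

The positive and negative parts of the difference of two invariant probabilities are invariant and mutually singular. They must therefore vanish, which proves uniqueness.

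Next, $\mathsf Q$ maps absolutely continuous measures to absolutely continuous measures. Thus the singular part $\gamma_s$ of an invariant probability satisfies $\gamma_s\le\gamma_s\mathsf Q$. The two sides have the same mass, so $\gamma_s$ is invariant. Hence $\gamma_s=0$. □

### Convergence

*Proof of Theorem 5.1(a).* Let $z_k:=\xi_k^\circ=(k\theta_k)^\circ$. By (15), $\|z_k\|\le c_0(1+2\Gamma_k(\epsilon))$. By Lemma 5.1, the empirical distributions of the pairs $(z_k,\sigma_{k+1})$ are a.s. tight. Let $\hat\gamma$ be a limit point, with first marginal $\gamma$.

The quantity $\langle a^{U_l},v^\sigma-\theta^*\rangle$ is non-negative, and it is positive unless $U_l$ is an initial segment of $\sigma$. Since $L_n=o(n)$, the steps at which some $U_l$ is not an initial segment have density zero. So $\hat\gamma$ is carried by the closed set of pairs $(z,\sigma)$ in which $\sigma$ lists the blocks in turn and $z$ is non-increasing along $\sigma$ within each block.

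Let $\phi$ range over a countable determining family of bounded Lipschitz functions. By (13) and Lemma 3.2, the averages of

$$\phi(z_{k+1})-E[\phi(z_k+\zeta_{k+1}^\circ)\mid\mathcal F_k]$$

tend to zero a.s. For each $\sigma$, the map $z\mapsto E\phi(z+(\zeta^\sigma)^\circ)$ is bounded and continuous. Hence $\gamma$ is invariant for the kernel of Lemma 5.2 in which $\sigma$ has the conditional law $\hat\gamma(\cdot\mid z)$.

It follows that $\gamma$ is absolutely continuous, and so gives no mass to ties within a block. Therefore $\sigma=\sigma(z)$ holds $\hat\gamma$-almost everywhere, and $\gamma$ is invariant for (11). Lemma 5.2 now shows that $\gamma$, and hence $\hat\gamma$, is uniquely determined. The empirical distributions thus converge. In particular,

$$\frac1n\sum_{k\le n}\operatorname{Cov}(\zeta_k\mid\mathcal F_{k-1})\to\Sigma\quad a.s.$$

The law of each $\zeta^\sigma$ dominates $\mu$. No affine hyperplane carries $\mu$, because $\mu^{*N}$ is not singular. So $\Sigma$ is positive definite. □

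*Proof of Theorem 5.1(b).* Write $M^n(t):=n^{-1/2}M_{\lfloor nt\rfloor}$, and define $L^n$, $e^n$ and $\xi^n$ in the same way.

*Step 1: tightness.* By (3), the maximal jump of $M^n$ on a bounded interval tends to zero in $L^2$. By part (a), the predictable quadratic variation of $M^n$ converges to $\Sigma t$. The martingale functional central limit theorem [14, Theorem 7.1.4] gives $M^n\Rightarrow W$. By (13), $e^n-M^n\to0$ uniformly on bounded intervals, a.s.

For fixed $T,w>0$ it follows that

$$n^{-1/2}\max_{k\le nT}\Gamma_k(w/\sqrt n)\ \Rightarrow\ \sup_{0\le s\le t\le T}\{\|W(t)-W(s)\|-w(t-s)\}.$$

The right side tends to zero a.s. as $w\to\infty$. Use (14) with $\epsilon=w/\sqrt n$, choosing first $w$ large and then the time increment small. This shows that $L^n$ is tight and that its limit points are continuous.

Since $\Gamma_k(\epsilon)$ is non-increasing in $\epsilon$, we also have $n^{-1/2}\max_{k\le nT}\Gamma_k(\epsilon)\to0$ in probability for each fixed $\epsilon>0$.

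*Step 2: identification.* Let $(W,L,\xi)$ be a limit point of $(M^n,L^n,\xi^n)$, so that $\xi=W+L$. By (15), $\xi$ is constant on blocks, say $\xi=\sum_lX_l1_{D_l}$, and $X_l\ge X_{l+1}$ for $l\in\mathcal I$. The processes $Y_l:=\langle a^{U_l},L\rangle$ are non-decreasing, $Y_m\equiv0$, and (12) holds.

By Skorokhod representation we may assume that the convergence is a.s. and locally uniform. Fix $l<m$ and a compact interval in $(0,\infty)$. If $l\in\mathcal I$, suppose that $X_l>X_{l+1}$ on this interval. Let $i\in D_r$ and $j\in D_{r'}$ with $r\le l<r'$. Then either $\nu_r>\nu_{r'}$, or $\nu_r=\nu_{r'}$ and $X_r>X_{r'}$ on the interval.

In both cases $\theta_{\lfloor nt\rfloor,i}>\theta_{\lfloor nt\rfloor,j}$ throughout the interval, for all large $n$. So $U_l$ is an initial segment of the orders used there, and $Y_l$ is constant on the interval. This proves the conditions on $Y$.

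The martingales $M^n$ are bounded in $L^2$ at each fixed time, and $L^n$ is adapted to their filtrations. Hence $W$ is a martingale for the filtration generated by $(W,L)$. By Lévy's theorem it is a Brownian motion for that filtration.

*Step 3: uniqueness in law.* If $\mathcal I=\emptyset$, then (12) expresses $X$ as a linear function of $W$. Otherwise we use the following theorem of Dai and Williams [8]. Consider a convex polyhedron with nonempty interior and linearly independent inward facet normals $n_l$, with a constant reflection direction $d_l$ on each facet. Suppose that every principal submatrix of $(\langle n_l,d_{l'}\rangle)$ maps some positive vector to a positive vector. Then the semimartingale reflecting Brownian motion with a given starting point, constant drift and positive definite covariance exists and is unique in law.

Our polyhedron is $\{x:x_l\ge x_{l+1},\ l\in\mathcal I\}$, and $d_l$ is the $l$th column of $\Lambda^{-1}$. The covariance is positive definite, because $\Sigma$ is and the vectors $a^{U_l}$ are linearly independent. Given a nonempty $I\subseteq\mathcal I$, we need $x\in\mathbb R^m$ such that

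$$(\Lambda x)_l>0\ \text{ and }\ x_l>x_{l+1}\quad(l\in I),\qquad(\Lambda x)_l=0\quad(l\notin I).$$

Choose the coordinates in increasing order of $l$. For $l\notin I$, solve $(\Lambda x)_l=0$ for $x_l$. On a maximal run of consecutive elements of $I$, put $x_l=C-l$ with $C$ large. The entries of $\Lambda$ on and below the diagonal are positive. So, for large $C$, we have $(\Lambda x)_l>0$ along the run, and the coordinate following the run is negative. This gives the required $x$.

The law of $X$ is therefore unique, and the whole sequence $\xi^n$ converges.

*Step 4: normality.* If $\mathcal I=\emptyset$, then $X(1)$ is centered Gaussian. If $l\in\mathcal I$, then $X_l(1)-X_{l+1}(1)$ is non-negative, so it can be Gaussian only if it is constant. The convergence just proved shows that $X(t)$ has the law of $\sqrt t\,X(1)$. The continuous process $X_l-X_{l+1}$ would then be a deterministic multiple of $\sqrt t$. This is impossible, since by (12) it has nonzero quadratic variation. □

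## 6 Appendix

*Proof of Lemma 2.1.* All expectations are conditional on $\mathcal F_{n-1}$. For $i\in S$, let $t_i>0$ be the mean service that a class $i$ customer receives before first leaving $S$. Thus

$$t_i=\beta_i+\sum_{j\in S}p_{ij}t_j,\qquad\varrho:=\sum_{i\in S}\lambda_it_i\le\rho<1.$$

For $i\notin S$, put $q_i:=\beta_i+\sum_{j\in S}p_{ij}t_j>0$.

Number the services of the busy period $1,\dots,\chi$, and let $i_k$ be the class of the $k$th. Let $V_k$ be the value of $\sum_{i\in S}t_i\eta_i$ when that service starts, and put $V_{\chi+1}=0$. Given the past at that moment, the law of $V_{k+1}-V_k$ depends only on $i_k$. It has a finite second moment, say $s_{i_k}$, and mean

$$-(1-\varrho)\beta_{i_k}+q_{i_k}1_{\{i_k\notin S\}}.$$

Take expectations in the identity

$$0=V_1^2+\sum_{k\le\chi}\big[2V_k(V_{k+1}-V_k)+(V_{k+1}-V_k)^2\big].$$

This is justified because $\sum_kV_k\le c\chi^2$ and $E\chi^2<\infty$. We obtain

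$$2(1-\varrho)E\sum_k\beta_{i_k}V_k=EV_1^2+\sum_j\bar n_js_j+2E\sum_{k:\,i_k\notin S}q_{i_k}V_k.$$

Integrating over one service at a time gives

$$E\int_{T_{n-1}}^{T_n}\sum_{i\in S}t_i\eta_i(t)\,dt=E\sum_k\beta_{i_k}V_k+\frac\varrho2\sum_j\bar n_j\int s^2\,dB_j(s).$$

The law of $V_1$ does not depend on the policy. Hence there is a constant $F(S)$, independent of the policy and of $g$, such that

$$\sum_{i\in S}t_i\bar n_ig_i\,EJ_{ni}=F(S)+\frac1{1-\varrho}E\sum_{k:\,i_k\notin S}q_{i_k}V_k.\tag{16}$$

The last term is non-negative, and it vanishes exactly under the stated condition. Divide by $\sum_{i\in S}t_i\bar n_ig_i$. □

*Proof of Lemma 3.2.* Write $Z$ for a generic $Z_n$, and recall that $Z_n$ is independent of $\mathcal F_{n-1}$.

(a) Replace $X_n$ by $X_n1_{\{Z_n\le b_n\}}$. Almost surely this changes only finitely many terms. It changes the sum of the conditional means by at most

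$$c\sum_{k\le n}k^{1/p-1}E[Z^p;Z>b_k]=o(b_n).$$

Also $\sum_nb_n^{-2}E[Z^2;Z\le b_n]<\infty$. The martingale convergence theorem and Kronecker's lemma finish the proof.

(b) We use the truncation of de Acosta [10]. Let $t_n=n/b_n$. Since $\sum_{n:\,t_n<z}b_n^{-1}=O(z)$ as $z\to\infty$, we have

$$\sum_nb_n^{-1}E[Z;Z>\delta t_n]<\infty\qquad\text{for every }\delta>0.$$

By a diagonal choice, the same holds with $\delta$ replaced by a sequence $\delta_n\to0$ such that $\delta_nt_n\to\infty$. Replace $X_n$ by $X_n1_{\{Z_n\le\delta_nt_n\}}$. By Kronecker's lemma, this changes $S_n$ by $o(b_n)$ a.s. It changes the conditional variances by a uniform $o(1)$.

Stout's theorem [20] has the following special case. Suppose that the increments of a martingale $S_n$ have a deterministic bound $o(\sqrt{n/\log\log n})$, and that the sum $s_n^2$ of their conditional variances is of exact order $n$. Then

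$$\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2s_n^2\log\log s_n^2}}=1\quad a.s.$$

This proves both assertions when the conditional variances are bounded below. For the upper bound in general, add independent random signs to the $X_n$, apply the case just proved, and then subtract the sum of the signs. □

## References

[1] P.P. Bhattacharya, L. Georgiadis, P. Tsoucas, and I. Viniotis. Adaptive lexicographic optimization in multi-class M/GI/1 queues. *Mathematics of Operations Research*, 18:705–740, 1993.

[2] P.P. Bhattacharya, L. Georgiadis, and P. Tsoucas. Problems of adaptive optimization in multiclass M/GI/1 queues with Bernoulli feedback. *Mathematics of Operations Research*, 20:355–380, 1995.

[3] P.P. Bhattacharya, L. Georgiadis, and P. Tsoucas. Extended polymatroids: Properties and optimization. In *Integer Programming and Combinatorial Optimization*, pages 298–315, 1992.

[4] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, 21:257–306, 1996.

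[5] D. Bertsimas, I.C. Paschalidis, and J.N. Tsitsiklis. Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Transactions on Automatic Control*, 40:2063–2075, 1995.

[6] H.D. Block and S.A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[7] M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems*, 30:89–148, 1998.

[8] J.G. Dai and R.J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. *Theory of Probability and its Applications*, 40:1–40, 1995. Correction: 50:346–347, 2006.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

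[10] A. de Acosta. A new proof of the Hartman–Wintner law of the iterated logarithm. *Annals of Probability*, 11:270–276, 1983.

[11] A. Dimakis and J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits. *Advances in Applied Probability*, 38:505–521, 2006.

[12] Y. Du and G. de Veciana. Efficiency and optimality of largest deficit first prioritization: Resource allocation for real-time applications. arXiv:1601.06331, 2016.

[13] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35:31–62, 1991.

[14] S.N. Ethier and T.G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[15] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

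[16] A. Gut. *Stopped Random Walks: Limit Theorems and Applications*. Second edition, Springer, 2009.

[17] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. arXiv:2305.02987, 2023.

[18] G.P. Klimov. Time-sharing service systems I. *Theory of Probability and its Applications*, 19:532–551, 1974.

[19] C.-P. Li and M.J. Neely. Delay and power-optimal control in multi-class queueing systems. arXiv:1101.2478, 2011.

[20] W.F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15:279–290, 1970.

[21] P. Tsoucas. The region of achievable performance in a model of Klimov. Technical report RC 16543, IBM T.J. Watson Research Center, 1991.

[22] R.J. Williams. Diffusion approximations for open multiclass queueing networks: Sufficient conditions involving state space collapse. *Queueing Systems*, 30:27–88, 1998.
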